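# A Short Proof of the Group Bridge Error Bounds for Multi-task Learning with Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Kundu (2021) fit related scalar-on-image regressions by minimizing a noise-corrected, non-convex least squares criterion. Their main theorem bounds the $L_1$ and $L_2$ errors of the global optimum under the group bridge penalty, and it rests on a restricted eigenvalue theorem for indefinite random matrices. We give a self-contained proof that needs no such theorem, only a union bound over matrix entries and one thresholding inequality. The setting is that of sub-Gaussian images with non-singular covariance and additive sub-Gaussian noise with known covariance. Under the original tuning and sample size conditions, we obtain smaller error bounds with probability at least $1-4M/p^2$, for $M$ tasks and $p$ voxels. We also show that the companion bound for the $L_{1,q}$ penalty fails without an upper limit on the constraint radius, and we prove it under such a limit.

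## 1. Introduction

Imaging studies often produce several related regression problems in which the predictors outnumber the subjects and are measured with error. Grouped penalties share information between such problems (Huang et al., 2009; Lounici et al., 2011). Subtracting the noise covariance from the Gram matrix removes the bias due to measurement error, but makes the matrix indefinite (Loh and Wainwright, 2012). Ma and Kundu (2021), henceforth MK, combine these two devices. Their main result, MK Theorem 3.1, controls the statistical error when both the loss and the penalty are non-convex.

The established route to such results is a lower restricted eigenvalue (lower-RE) inequality with tolerance of order $(\log p)/n$. MK take it from Loh and Wainwright (2012), who prove uniform concentration over sparse vectors by a covering argument and extend it to all vectors by a convex hull lemma. Oliveira (2013) gives a shorter extension step, which still starts from a uniform bound over sparse vectors. Li and Wu (2019) study corrected least squares over non-convex balls, also under restricted eigenvalue conditions.

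A much cheaper bound comes from comparing the Gram matrix with its mean entry by entry, as in van de Geer and Bühlmann (2009) and Datta and Zou (2017). Its tolerance has the larger order $\sqrt{(\log p)/n}$. Those authors treat convex losses, for which the error is known in advance to lie in a cone of nearly sparse vectors (Bickel et al., 2009). With an indefinite loss, the cone condition itself has to be proved.

In this article we show that the entrywise bound suffices for MK Theorem 3.1. The bridge constraint permits only a few large groups, and the population curvature absorbs their contribution. The penalty absorbs the contribution of the small groups. Splitting at a threshold is a standard device: see Raskutti et al. (2009, Lemma 2), who refer to Donoho and Johnstone (1994). Our observation is that, with a threshold set by the weakest true group, this split yields the cone condition and the error bound together.

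There are three contributions. First, we prove MK Theorem 3.1 without nets, sparse eigenvalues or an extension lemma. Second, the same argument sharpens both error bounds and weakens the sample size condition. Third, and separately from the main proof, we recover MK's $L_1$-constrained variant and correct their theorem on the $L_{1,q}$ penalty.

Section 2 gives the model and the results, and Section 3 is a discussion. All proofs are in the Supplementary Materials at the end, where Section S1 alone proves the main theorem.

## 2. Multi-task Learning with Measurement Errors

For task $m=1,\dots,M$ and subject $i=1,\dots,n$, we observe
$$y_{mi}=x_{mi}^TB\eta_m^0+\xi_{mi},\qquad w_{mi}=B^T(x_{mi}+u_{mi}).$$
Here $x_{mi}\in\mathbb R^p$ is the true image, $u_{mi}$ is the measurement error, $B$ is the orthogonal wavelet matrix, and $p\ge2$. We say that a centered variable $U$ has *scale* $s$ if $Ee^{\beta U}\le e^{s^2\beta^2/2}$ for all real $\beta$. A vector has scale $s$ if its projection on every unit vector does. The model assumptions are as follows.

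*(C1)* For each $m$, the triples $(x_{mi},u_{mi},\xi_{mi})$ are i.i.d. over $i$. The tasks may be dependent.

*(C2)* The vectors $x_{mi}$ and $u_{mi}$ are independent, with covariances $\Sigma_m^x,\Sigma_u$ and scales $\sigma_x,\sigma_u$. The matrix $\Sigma_u$ is known.

*(C3)* The residual $\xi_{mi}$ has scale $\sigma_m+Kp^{-1/2}$, and $\|E(w_{mi}\xi_{mi})\|_\infty\le\nu/4$.

Here $\sigma^2=\sigma_x^2+\sigma_u^2$ and
$$\phi=\max_m c_0\sigma\big(\sigma_m+\sigma\|\eta_m^0\|_1\big)+c_0'\sigma p^{-1/2},\qquad \nu=\phi\sqrt{\frac{\log p}{n}},\qquad \delta=16\sigma^2\sqrt{\frac{\log p}{n}}. \tag{1}$$
The quantity $\phi$ is that of MK, who leave $c_0,c_0'$ unspecified. Any $c_0\ge64$ and $c_0'\ge64K$ will do.

In MK, $\xi_{mi}$ is an independent regression error of scale $\sigma_m$ plus a wavelet truncation term of order $p^{-1/2}$. For images with their $p$-term expansion, the truncation term vanishes by orthogonality, so $E(w_{mi}\xi_{mi})=0$. Condition (C3) also admits an arbitrarily correlated truncation term of scale $Kp^{-1/2}$ when $p\log p\ge K^2n/(16\sigma_m)^2$, by Cauchy–Schwarz.

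Put $\Sigma_m=B^T\Sigma_m^xB$ and
$$\hat\Gamma_m=\frac1n\sum_i w_{mi}w_{mi}^T-B^T\Sigma_uB,\qquad \hat\gamma_m=\frac1n\sum_i w_{mi}y_{mi}.$$
The estimator $\hat\eta$ is any solution of
$$\min_{\rho(\eta)\le R}F(\eta),\qquad F(\eta)=\sum_{m=1}^M\Big\{\tfrac12\eta_m^T\hat\Gamma_m\eta_m-\langle\hat\gamma_m,\eta_m\rangle\Big\}+\lambda_n\rho(\eta). \tag{2}$$
With $\eta_{(j)}=(\eta_{1j},\dots,\eta_{Mj})^T$, the group bridge penalty is $\rho(\eta)=\sum_j\|\eta_{(j)}\|_1^{1/2}$. The $L_{1,q}$ penalty, for $q>1$, is $\rho(\eta)=\sum_j\|\eta_{(j)}\|_q$.

The following lemma is the only probabilistic input to the main theorem.

**Lemma 2.1** (deviation condition). *Assume (C1)–(C3) and $n\ge4\log p$. With probability at least $1-4Mp^{-2}$, for all $m$,*
$$\max_{j,j'}\big|(\hat\Gamma_m-\Sigma_m)_{jj'}\big|\le\delta,\qquad \|\hat\gamma_m-\hat\Gamma_m\eta_m^0\|_\infty\le\nu/2. \tag{3}$$

### 2.1. Theoretical properties under group bridge

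We recall the terminology in which MK state their hypotheses.

**Definition 2.1** (lower-RE condition). A matrix $\Gamma$ is lower-RE with curvature $a>0$ and tolerance $d>0$ if $\theta^T\Gamma\theta\ge a\|\theta\|_2^2-d\|\theta\|_1^2$ for all $\theta$.

As in Loh and Wainwright (2012), but with an explicit numerical constant, set
$$\alpha_1=\tfrac12\min_m\lambda_{\min}(\Sigma_m^x),\qquad \tau=\frac{4\delta^2}{\alpha_1}=\frac{1024\,\sigma^4}{\alpha_1}\,\frac{\log p}{n}. \tag{4}$$
Statements involving $\tau$ assume $\alpha_1>0$. In the main theorem, $\tau$ serves only to express the sample size condition. Since $2\alpha_1\le\sigma^2$, we have
$$n\ge4096\,(\alpha_1/\tau)\log p. \tag{5}$$

Let $S=\{j:\eta^0_{(j)}\ne0\}$, with $1\le|S|\le k$. Let $l=\min_{j\in S}\|\eta^0_{(j)}\|_1^{1/2}$ and $h_1=1+3R/l$.

**Theorem 2.1** (statistical error under group bridge). *Assume (C1)–(C3), and let $\rho$ be the group bridge penalty. Suppose that $R\ge\rho(\eta^0)$, $\alpha_1/\tau\ge h_1^2M$ and $\lambda_n\ge2\nu\max\{l,R\}$. With probability at least $1-4Mp^{-2}$, every global optimum of (2) satisfies*
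$$\|\hat\eta-\eta^0\|_2\le\frac{3\sqrt{Mk}}{\alpha_1}\,\frac{\lambda_n}{l},\qquad \|\hat\eta-\eta^0\|_1\le\frac{3h_1Mk}{\alpha_1}\,\frac{\lambda_n}{l}. \tag{6}$$

**Remark 2.1.** MK Theorem 3.1 has the same conditions on $R$ and $\lambda_n$, and the stronger condition $\alpha_1/\tau\ge2h_1^2Mk$. Its two bounds are
$$\frac{8h_1\sqrt{Mk}}{\alpha_1}\max\{\nu,\lambda_n/l\}\qquad\text{and}\qquad\frac{8h_1^2Mk}{\alpha_1}\max\{\nu,\lambda_n/l\},$$
which exceed those in (6) by the factor $8h_1/3$. Our probability has their form $1-c_1e^{-c_2\log p}$ with $(c_1,c_2)=(4M,2)$. One can take the absolute constants $(4,1)$ when $M\le p$. By (5), this is automatic in the high-dimensional regime $p\ge n$.

**Remark 2.2.** The proof applies to every feasible point with $F(\hat\eta)\le F(\eta^0)$, whether or not it is an optimum.

MK's main text attributes the pair $(\alpha_1,\tau)$ to Loh and Wainwright's results and defers its exact value to a supplement, which was not available to us. The next result shows that their bounds follow for every valid choice of that pair.

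**Corollary 2.1.** *In Theorem 2.1, replace the condition on $\alpha_1/\tau$ by $n\ge4\log p$. Suppose that (3) holds and that every $\hat\Gamma_m$ is lower-RE with some pair $(\alpha',\tau')$ satisfying $\alpha'/\tau'\ge2h_1^2Mk$. Then (6) holds with $6/\alpha'$ in place of $3/\alpha_1$.*

### 2.2. Theoretical properties under convex constraints

For MK's two companion bounds we do use the smaller tolerance $\tau$. The next lemma is essentially due to Loh and Wainwright (2012), and we give a proof without nets.

**Lemma 2.2** (restricted eigenvalues). *Assume (C1)–(C2) and $\alpha_1/\tau\ge1$. With probability at least $1-2Mp^{-8}$, every $\hat\Gamma_m$ is lower-RE with curvature $\alpha_1$ and tolerance $\tau$.*

The first consequence recovers MK Corollary 3.1.

**Corollary 2.2.** *Assume (C1)–(C3). Use the group bridge penalty in (2), but replace the constraint by $\|\eta\|_1\le R^2$. Suppose that $\|\eta^0\|_1\le R^2$, $\alpha_1/\tau\ge2h_1^2Mk$ and $\lambda_n\ge2\nu\max\{l,R\}$. With probability at least $1-6Mp^{-2}$, every global optimum satisfies (6) with $6$ in place of $3$.*

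For the $L_{1,q}$ penalty, put $\mu=M^{(q-1)/q}$ and $h_2=1+3\mu$. MK Theorem 3.2 asserts error bounds that do not depend on $R$, assuming only $R\ge\rho(\eta^0)$, $\alpha_1/\tau\ge2h_2^2Mk$ and $\lambda_n\ge2\nu\mu$. An upper limit on $R$ has to be added.

**Theorem 2.2** (statistical error under $L_{1,q}$ penalty). *Assume (C1)–(C3), and let $\rho$ be the $L_{1,q}$ penalty. Suppose that $\rho(\eta^0)\le R\le\lambda_n/(4\tau\mu^2)$, $\alpha_1/\tau\ge4k$ and $\lambda_n\ge2\nu\mu$. With probability at least $1-6Mp^{-2}$, every global optimum of (2) satisfies*
$$\|\hat\eta-\eta^0\|_2\le\frac{6\sqrt{Mk}}{\alpha_1}\lambda_n,\qquad \|\hat\eta-\eta^0\|_1\le\frac{6h_2Mk}{\alpha_1}\lambda_n.$$

**Remark 2.3.** Without an upper limit on $R$, MK Theorem 3.2 is false. Take standard Gaussian images and errors, fix $M$, $k$ and $\eta^0$, and let $n=p-1$ be large enough for its hypotheses to hold. Fix $\lambda_n=2\nu\mu$.

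Some unit vector $v$ is orthogonal to $w_{11},\dots,w_{1n}$, and then $v^T\hat\Gamma_1v=-1$. Thus, for every sample, $F$ is unbounded below, although it is bounded on bounded sets. The optima therefore leave every bounded set as $R\to\infty$, and the probability of any error bound independent of $R$ tends to zero. The limit on $R$ in Theorem 2.2 plays the role of the second part of condition (3.3) in Loh and Wainwright (2012).

## 3. Discussion

Two features of MK Theorem 3.1 explain why a crude matrix bound is enough. First, $h_1>3|S|$, so its sample size condition is already more than quadratic in the group sparsity. Second, $\phi$ contains $\sigma^2\max_m\|\eta_m^0\|_1$, so the prescribed penalty already dominates the negative curvature on groups of size at most $l^2/M$. The first feature is absent for the $L_{1,q}$ penalty, which is why we use Lemma 2.2 there.

Our results concern statistical error with known noise covariance. We have not revisited MK's results on weak oracle properties, projected gradient descent or estimated noise covariance.

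## Supplementary Materials

### S1. Proof of the main theorem

**Proof of Lemma 2.1.** We first derive the standard Bernstein inequality for products (see Vershynin, 2018, Chapter 2). If $U,V$ have scales $s_U,s_V$ and $(U_i,V_i)$ are independent copies of $(U,V)$, then
$$P\Big\{\Big|\frac1n\sum_iU_iV_i-E(UV)\Big|>s_Us_V\,\omega\Big\}\le2e^{-n\omega^2/64},\qquad0<\omega\le8. \tag{S1}$$
To see this, take $s_U=s_V=1$. Integrating $P(U^2>y)\le2e^{-y/2}$ gives $EU^{2j}\le2^{j+1}j!$, and likewise for $V$. Hence $E|UV|^j\le2^{j+1}j!$ by Cauchy–Schwarz. For $|\beta|\le1/4$,
$$Ee^{\beta UV}\le1+\beta E(UV)+2\sum_{j\ge2}(2|\beta|)^j\le e^{\beta E(UV)+16\beta^2}.$$
Markov's inequality with $\beta=\pm\omega/32$ gives (S1).

Each coordinate of $w_{mi}$ has scale $\sigma$. Scales add by Hölder's inequality, so $\zeta_{mi}=\xi_{mi}-u_{mi}^TB\eta_m^0$ has scale $\sigma_m+Kp^{-1/2}+\sigma\|\eta_m^0\|_1$, which is at most $\phi/(64\sigma)$. Moreover,
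$$\hat\Gamma_m-\Sigma_m=\frac1n\sum_i\big\{w_{mi}w_{mi}^T-E(w_{mi}w_{mi}^T)\big\},$$
$$\hat\gamma_m-\hat\Gamma_m\eta_m^0=\frac1n\sum_i\big\{w_{mi}\zeta_{mi}-E(w_{mi}\zeta_{mi})\big\}+E(w_{m1}\xi_{m1}).$$
Apply (S1) with $\omega=16\sqrt{(\log p)/n}$ to the $M(p^2+p)$ entries of these centered averages. The resulting bounds are $\delta$ and $\nu/4$ respectively, and each fails with probability at most $2p^{-4}$. A union bound and (C3) give (3). ∎

**Proof of Theorem 2.1.** By (5), Lemma 2.1 applies, and we work on the event (3). There $|\theta^T(\hat\Gamma_m-\Sigma_m)\theta|\le\delta\|\theta\|_1^2$. Also, the hypothesis $\alpha_1/\tau\ge h_1^2M$ says that $\alpha_1\ge2\delta h_1\sqrt M$. So $(a,d)=(2\alpha_1,\delta)$ satisfies
$$\theta^T\hat\Gamma_m\theta\ge a\|\theta\|_2^2-d\|\theta\|_1^2\ \text{ for all }m,\theta,\qquad d\le2\delta,\qquad4dh_1\sqrt M\le a. \tag{S2}$$
We use only these properties of $(a,d)$. Write $\Delta=\hat\eta-\eta^0$, and let $\Delta_T$ be its restriction to the groups $j\in T$.

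*Step 1: the basic inequality.* Since $\eta^0$ is feasible, $F(\hat\eta)\le F(\eta^0)$. Expanding and using (3),
$$\frac12\sum_m\Delta_m^T\hat\Gamma_m\Delta_m\le\frac\nu2\|\Delta\|_1+\lambda_n\{\rho(\eta^0)-\rho(\hat\eta)\}. \tag{S3}$$
For any set $T$ of groups, Cauchy–Schwarz within each task gives
$$\sum_m\|\Delta_m\|_1^2\le2|T|\,\|\Delta\|_2^2+2\|\Delta_{T^c}\|_1^2.$$
Hence, whenever $d|T|\le a/4$, the first inequality in (S2) yields
$$\frac a4\|\Delta\|_2^2\le d\|\Delta_{T^c}\|_1^2+\frac\nu2\|\Delta\|_1+\lambda_n\{\rho(\eta^0)-\rho(\hat\eta)\}. \tag{S4}$$

*Step 2: the threshold.* Put
$$t=l^2/M,\qquad T=S\cup\{j:\|\hat\eta_{(j)}\|_1>t\},\qquad r=\sum_{j\notin S}\|\hat\eta_{(j)}\|_1^{1/2}.$$
Both $\rho(\eta^0)$ and $\rho(\hat\eta)$ are at most $R$. Therefore $r\le R$ and
$$|T|\le R/l+R/\sqrt t\le h_1\sqrt M,$$
so (S4) applies.

Next, $t\le\|\eta^0\|_1/M\le\max_m\|\eta_m^0\|_1$, so $\delta t\le\nu/4$ by (1). For $j\notin T$ we have $\Delta_{(j)}=\hat\eta_{(j)}$ and $\|\hat\eta_{(j)}\|_1\le\sqrt t\,\|\hat\eta_{(j)}\|_1^{1/2}$. Thus $\|\Delta_{T^c}\|_1\le\sqrt t\,r$, and
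$$d\|\Delta_{T^c}\|_1^2\le2\delta t\,r^2\le\frac\nu2Rr. \tag{S5}$$

*Step 3: the penalty.* On $S$, use $\sqrt b-\sqrt{b'}\le|b-b'|/\sqrt b$. Off $S$, use $\|\hat\eta_{(j)}\|_1\le R^2$. These give
$$\rho(\eta^0)-\rho(\hat\eta)\le\frac{\|\Delta_S\|_1}{l}-r,\qquad\|\Delta\|_1\le\|\Delta_S\|_1+Rr. \tag{S6}$$
Substitute (S5) and (S6) into (S4). Since $\nu R\le\lambda_n/2$ and $\nu\le\lambda_n/l$,
$$\frac a4\|\Delta\|_2^2+\frac{\lambda_n}2r\le\frac{3\lambda_n}{2l}\|\Delta_S\|_1.$$
Keep each term on the left in turn, and use (S6) and $\|\Delta_S\|_1\le\sqrt{Mk}\,\|\Delta\|_2$. This gives
$$\|\Delta\|_2\le\frac{6\sqrt{Mk}}{a}\,\frac{\lambda_n}l,\qquad\|\Delta\|_1\le\Big(1+\frac{3R}l\Big)\|\Delta_S\|_1\le h_1\sqrt{Mk}\,\|\Delta\|_2. \tag{S7}$$
With $a=2\alpha_1$, this proves (6). ∎

### S2. Proofs of the complementary results

**Proof of Corollary 2.1.** By (3) and $\Sigma_m\succeq0$, we have $\theta^T\hat\Gamma_m\theta\ge-\delta\|\theta\|_1^2$. Let $\kappa=\min\{1,\delta/\tau'\}$. Add $1-\kappa$ times this inequality to $\kappa$ times the assumed lower-RE inequality. This gives the first part of (S2) with $(a,d)=(\kappa\alpha',2\kappa\tau')$. The other two parts hold because $\kappa\tau'\le\delta$ and $a/d\ge h_1^2Mk\ge4h_1\sqrt M$, where we used $h_1\ge4$.

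Hence (S7) gives $\|\Delta\|_1\le h_1\sqrt{Mk}\,\|\Delta\|_2$. By the assumed lower-RE inequality, the left side of (S3) is now at least $\alpha'\|\Delta\|_2^2/4$. By (S6), its right side is at most $3\lambda_n\sqrt{Mk}\,\|\Delta\|_2/(2l)$. Both bounds follow. ∎

**Proof of Lemma 2.2.** We use Maurey's sampling argument (Pisier, 1981), as in the transfer principle of Oliveira (2013, Lemma 5.1). Grid bounds of this kind for quadratic forms also appear in Bomze and de Klerk (2002). The sampled vector takes only finitely many values, so no net is needed.

Let $A=\alpha_1^2/\delta^2=4\alpha_1/\tau\ge4$ and $N=\lfloor A\rfloor$, so that $N-1\ge A/2$. Let $G$ be the set of averages of $N$ signed coordinate vectors, with repetition allowed. Then $|G|\le(2p)^N\le p^{2A}$.

For each $v\in G$, apply (S1) with $U=V=w_{mi}^Tv$ and $\omega=\alpha_1/\sigma^2$. Each failure probability is at most $2p^{-4A}$. Thus, with probability at least $1-2Mp^{-8}$,
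$$|v^T(\hat\Gamma_m-\Sigma_m)v|\le\alpha_1\|v\|_2^2\qquad\text{for all }m\text{ and all }v\in G.$$
On this event, the quadratic form of $H=\hat\Gamma_m-\Sigma_m+\alpha_1I$ is non-negative on $G$. Also $H_{jj}\le2\alpha_1$, because $G$ contains each coordinate vector $e_j$.

Fix $\theta$ with $\|\theta\|_1=1$. Let $Z\in G$ be the average of $N$ independent vectors, each equal to $\operatorname{sign}(\theta_j)e_j$ with probability $|\theta_j|$. Averaging over $Z$ alone,
$$0\le E(Z^THZ)=\Big(1-\frac1N\Big)\theta^TH\theta+\frac1N\sum_j|\theta_j|H_{jj}.$$
So $\theta^TH\theta\ge-2\alpha_1/(N-1)\ge-\tau$. Homogeneity and $\Sigma_m\succeq2\alpha_1I$ finish the proof. ∎

**Proof of Corollary 2.2.** Work on the events of Lemmas 2.1 and 2.2. Take $(a,d)=(\alpha_1,\tau)$, and define $t,T,r$ as in Step 2. We still have $R\ge l$, so $h_1\ge4$ and
$$|T|\le k+MR^2/l^2\le h_1^2Mk/2.$$
Thus $\tau|T|\le\alpha_1/4$, and (S4) holds.

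Now $\|\Delta_{T^c}\|_1\le\min\{R^2,\sqrt t\,r\}$ and $R/\sqrt t\le h_1\sqrt M\le\sqrt{\alpha_1/\tau}=2\delta/\tau$. Hence
$$\tau\|\Delta_{T^c}\|_1^2\le\tau R^2\sqrt t\,r\le2\delta t\,Rr\le\frac\nu2Rr.$$
This replaces (S5), and Step 3 applies unchanged. ∎

**Proof of Theorem 2.2.** On the same events, (S4) holds with $(a,d)=(\alpha_1,\tau)$ and $T=S$, since Step 1 does not depend on the form of the penalty. Put $r=\sum_{j\notin S}\|\hat\eta_{(j)}\|_q\le R$. The triangle and Hölder inequalities give
$$\rho(\eta^0)-\rho(\hat\eta)\le\|\Delta_S\|_1-r,\qquad\|\Delta_{S^c}\|_1\le\mu r.$$
By hypothesis, both $\tau\mu^2r^2$ and $\nu\mu r/2$ are at most $\lambda_nr/4$. Therefore
$$\frac{\alpha_1}4\|\Delta\|_2^2+\frac{\lambda_n}2r\le\frac{3\lambda_n}2\|\Delta_S\|_1.$$
As in Step 3, $\|\Delta\|_2\le6\sqrt{Mk}\,\lambda_n/\alpha_1$ and $\|\Delta\|_1\le h_2\|\Delta_S\|_1\le h_2\sqrt{Mk}\,\|\Delta\|_2$. ∎
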